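# Exact Hulls of Boolean Approximation Classes over Finite Abelian Groups

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sitharam and Straney studied Boolean functions over a finite Abelian group that are approximable, in the sup norm or the 2-norm, from a set $Q$ of $m$ characters. They noticed that when $Q$ is a subgroup, close sup norm approximability from $Q$ implies exact expressibility from $Q$. We ask what remains of this for arbitrary $Q$: is there a single small set of characters, a *hull*, that expresses the entire class exactly?

The answer is governed by thresholds that do not depend on the group. For sup norm error $m^{-a}$ there is always a hull of size $O(m)$ if $a>1/2$, while size $\exp(\Omega(m^{1-2a}))$ may be required if $a<1/2$. For squared 2-norm error $m^{-b}$ with $b>1$, there is a set of $O(m)$ characters that expresses every member of the class, after an integer correction on an $O(m^{-b})$ fraction of the inputs. At $b=1$ no bound in terms of $m$ exists. The corrected functions are Boolean when the error is below a constant times $m^{-2}$, and this is also optimal.

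Earlier stability theorems for Fourier sparsity required errors that shrink with the exponent of the group. Our results also yield uniform training sets for learning with zero error.

*AMS Classification:* 68Q32, 20K01, 43A25

*Keywords:* Finite Abelian groups, Boolean functions, Fourier sparsity, stability, deterministic learning, approximate rank

## 1. Introduction

In [16], Sitharam and Straney investigated deterministic learning of three classes of Boolean functions over a finite Abelian group $G$. Each is defined by a set $Q$ of characters. The class $C_0^{G,Q}$ consists of the Boolean functions in the span of $Q$. The class $C_\epsilon^{G,Q,\infty}$ consists of those within $\epsilon$ of the span in the sup norm, and $C_\epsilon^{G,Q,2}$ of those whose *squared* 2-norm distance from the span is at most $\epsilon$.

Lemma 3 of [16] states that $C_\epsilon^{G,Q,\infty}=C_0^{G,Q}$ if $Q$ is a subgroup and $\epsilon<1/2$. In this paper we show that a version of this collapse holds for every set $Q$, in both norms, and we locate the errors at which it stops. Throughout, $m=|Q|\ge2$, and $c$ denotes a sufficiently small positive absolute constant.

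### 1.1. Background

Over the cube $\mathbb Z_2^k$, a Boolean function that is very close to a low degree polynomial is close to a Boolean function of low degree. This is due to Friedgut, Kalai and Naor [8] and to Kindler and Safra [13]. Gopalan, O'Donnell, Servedio, Shpilka and Wimmer [9] proved an analogue for sparsity. A Boolean function over the cube that lies within a suitable inverse polynomial distance of a combination of $m$ characters is close to a Boolean combination of $m$ characters. Their proof rounds the Fourier coefficients to dyadic rationals.

The closest work for general groups is by Chakraborty, Datta, Dutta, Ghosh and Sanyal [6, Theorem 1.4]. They reach the same conclusion when their error parameter is at most $\frac18(2m)^{-\varphi(\Delta)}$, where $\Delta$ is the exponent of $G$ and $\varphi$ is Euler's function. For $G=\mathbb Z_p$ this is exponentially small in $p$. The difficulty is that Fourier coefficients over general groups do not lie in a fixed discrete set, so they cannot be rounded one at a time. Both [6] and [9] treat individual functions.

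For the sup norm, Alon [2] bounded the rank of perturbed identity matrices. Milo [15] recently treated perturbed triangular matrices by a determinant argument. These bounds require a prescribed pattern of small entries, which an arbitrary Boolean function need not supply.

On the learning side, Corollary 2 of [16] learns $C_\epsilon^{G,Q,\infty}$ from $m$ fixed queries with hypothesis error $O(m\epsilon^2)$, provided $Q$ is a transversal of a subgroup. Sampling theorems such as [17] give error $O(\epsilon^2)$ from $O(m)$ queries for any $Q$. Neither identifies the function exactly.

### 1.2. The Question and Relevant Issues

For general $Q$, the equality $C_\epsilon^{G,Q,\infty}=C_0^{G,Q}$ can fail even when $\epsilon$ is exponentially small in $m$ (Example 1). We therefore allow $Q$ to be replaced by another set $R$, and call $R$ a *hull* of $C_\epsilon^{G,Q,\infty}$ if $C_\epsilon^{G,Q,\infty}\subseteq C_0^{G,R}$.

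The 2-norm tolerates arbitrary changes on a few inputs. For $C_\epsilon^{G,Q,2}$ we therefore allow each function an integer correction of squared norm $O(\epsilon)$. The following questions arise.

- How small must $\epsilon$ be for a hull of size about $m$ to exist?
- Does the answer depend on the group?
- When are the corrected functions still Boolean?
- When can an approximation class be learnt with no error?

### 1.3. Scope, Results and Significance

All of our upper bounds hold for every finite Abelian group $G$ and every set $Q$.

**(1)** The first set of results concerns $C_\epsilon^{G,Q,\infty}$. If $\epsilon\le c/\sqrt{m\ln m}$, it has a hull of size $O(m\log m)$. If $\epsilon=m^{-a}$ with $a>1/2$ fixed, it has a hull of size at most
$$\Big(\frac{2a}{2a-1}+o(1)\Big)m$$
(Theorem 1). By contrast, the smallest hull can have size $m^2$ at $\epsilon=2/\sqrt m$, and size $\exp(\Omega(m^{1-2a}))$ when $a<1/2$.

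**(2)** The second set of results concerns $C_\epsilon^{G,Q,2}$ and contains our main theorem, Theorem 3. If $\epsilon\le c/(m\ln m)$, there is a hull of size $O(m\log m)$. If $\epsilon=m^{-b}$ with $b>1$ fixed, there is one of size at most $(\frac b{b-1}+o(1))m$. A hull of size bounded in terms of $m$ alone exists for $\epsilon\le1/(32m)$ (Theorem 4), and need not exist for $\epsilon=1/m$.

**(3)** If $\epsilon\le c/m^2$, the corrected functions are Boolean and the hull has at most $3m$ elements (Corollary 1). This fails at $\epsilon=4/m^2$. Thus allowing $3m$ characters in place of $m$ removes all dependence on the exponent from the stability theorem of [6]. Moreover, one set of characters serves the whole class.

**(4)** The fourth set of results deals with applications. For $\epsilon<1/(4\sqrt m)$, fewer than $2m$ fixed queries identify every member of $C_\epsilon^{G,Q,\infty}$. We also show that intervals are, up to a logarithm, the most Fourier concentrated balanced Boolean functions over $\mathbb Z_p$.

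A gap remains. Our near-linear bounds on the hull stop short of the counterexamples by a factor $O(\log m)$ in the squared error.

### 1.4. Organization

Section 2 fixes notation and proves three lemmas on integer matrices. Section 3 treats the sup norm and Section 4 the 2-norm, each with examples showing sharpness. Section 5 gives the applications, and Section 6 lists open problems.

## 2. Preliminaries

### 2.1. Group theoretic preliminaries

As in [16], the characters of $G$ are written $\chi_q$ with $q\in G$. Expectations over $G$ are uniform. We put $\hat f(q)=\mathbb E_xf(x)\overline{\chi_q(x)}$ and $\|f\|_2^2=\mathbb E_x|f(x)|^2$. The *spectrum* of $f$ is the support $\operatorname{spt}\hat f$, and
$$D_0^{G,R}=\{f:G\to\mathbb C:\operatorname{spt}\hat f\subseteq R\}.$$

We write $d(f,h)=\Pr_x[f(x)\ne h(x)]$. For integer valued functions, $d(f,h)\le\|f-h\|_2^2$. If $X=(x_i)$ and $Y=(y_j)$ are sequences in $G$, then $f[X,Y]$ is the matrix $(f(x_i+y_j))_{i,j}$, and $XY$ is their concatenation.

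The following facts are standard.

**Proposition 1**

1. *The translates of a family of functions span $D_0^{G,R}$, where $R$ is the union of their spectra.*
2. *The matrix $f[G,G]$ has rank $|\operatorname{spt}\hat f|$.*
3. *For each $R$ there is a set $S$ of size $|R|$ such that, for every $t\in G$, the members of $D_0^{G,R}$ are determined by their values on $S+t$.*
4. *(Uncertainty principle [7].) For all $h$ and $R$, $\sum_{q\in R}|\hat h(q)|^2\le|R|\,d(h,0)\,\|h\|_2^2$. In particular, $|\operatorname{spt}\hat h|\,d(h,0)\ge1$ if $h\ne0$.*
5. *If $p$ is prime and $F:\mathbb Z_p\to\mathbb Z$ is not constant, then $\hat F(q)\ne0$ for all $q\ne0$.*

**Proof.** For (1), $\hat f(q)\chi_q$ is a linear combination of translates of $f$. For (2), write $f(x+y)=\sum_q\hat f(q)\chi_q(x)\chi_q(y)$. For (3), choose $|R|$ independent point evaluations and use the translation invariance of $D_0^{G,R}$. For (4), Cauchy–Schwarz gives $|\hat h(q)|^2\le d(h,0)\|h\|_2^2$. Part (5) follows from the irreducibility of $1+z+\dots+z^{p-1}$. □

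### 2.2. The Classes and Their Hulls

**Definition 1** *The classes of [16] are*
$$C_0^{G,Q}=\{f:G\to\{0,1\}: f\in D_0^{G,Q}\},$$
$$C_\epsilon^{G,Q,\infty}=\{f:G\to\{0,1\}:\|f-g\|_\infty\le\epsilon\text{ for some }g\in D_0^{G,Q}\},$$
$$C_\epsilon^{G,Q,2}=\{f:G\to\{0,1\}:\|f-g\|_2^2\le\epsilon\text{ for some }g\in D_0^{G,Q}\}.$$

All three are closed under translation. Members of the last satisfy $\sum_{q\notin Q}|\hat f(q)|^2\le\epsilon$.

**Definition 2** *A set $R$ is a hull of $C_\epsilon^{G,Q,\infty}$ if $C_\epsilon^{G,Q,\infty}\subseteq C_0^{G,R}$. It is a hull of $C_\epsilon^{G,Q,2}$ if for each $f$ in that class there is an integer valued $F\in D_0^{G,R}$ with $\|f-F\|_2^2\le8\epsilon$.*

The constant 8 is only a convenience. Our bounds for both norms use the following function, in which $\mu$ plays the role of the squared error.

**Definition 3** *Let $0<\mu\le1/e$ and $\ell=\ln(1/\mu)$. The pair $(m,\mu)$ is admissible if $\mu m\ell\le10^{-6}$. In that case put*
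$$B(m,\mu)=\frac{m\ell}{\ell-\ln(400m\ell)}.$$

The denominator equals $\ln\frac1{400\mu m\ell}>1$, so $B(m,\mu)\le m\ell$. Three ranges are of interest.

(i) If $\mu\le c/(m\ln m)$, the pair is admissible and $B=O(m\log m)$. Indeed, either $\ell\ge2\ln(400m\ell)$ and $B\le2m$, or else $\ell=O(\log m)$.

(ii) If $\mu=m^{-b}$ with $b>1$ fixed, the pair is admissible for large $m$, and $B=(\frac b{b-1}+o(1))m$.

(iii) If $\mu\le c/m^2$, then $\ln(400m\ell)\le\ell/2+\ln(400\ell)\le2\ell/3$, so $B\le3m$.

### 2.3. Integer Matrices

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of a matrix $A$, padded with zeros. Let $\|A\|_{\rm HS}^2$ be the sum of the squared moduli of its entries. The Eckart–Young theorem states that
$$\sum_{i>m}\sigma_i^2\le\|A-L\|_{\rm HS}^2\qquad\text{whenever }\operatorname{rank}L\le m.\tag{1}$$

For an integer matrix $A$, let $\gamma(A)$ be the number of rows that are not *integer* combinations of the preceding rows. Note that $\gamma(A)\ge\operatorname{rank}A$.

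**Lemma 1** *If $A$ is an integer matrix and $\lambda>0$, then*
$$(1+\lambda)^{\operatorname{rank}A}\le\det(I+\lambda AA^t)\qquad\text{and}\qquad2^{\gamma(A)}\le\det(I+AA^t).$$

**Proof.** Let $r=\operatorname{rank}A$, which we may assume is positive, and let $\gamma=\gamma(A)$. Read the rows in order. Let $\Lambda$ be the lattice generated by the rows read so far, and $\Lambda'$ the sublattice generated by those that increased the rank.

A row that increases the rank adds the same direct summand to both lattices, so it leaves the index $[\Lambda:\Lambda']$ unchanged. Each of the other $\gamma-r$ rows counted by $\gamma$ at least doubles the index. The Gram determinant of the final $\Lambda$ is a positive integer. Hence the $r$ rows generating $\Lambda'$ have Gram determinant at least $4^{\gamma-r}$.

Now $\prod_{i\le r}\sigma_i^2$ is the sum of the principal $r\times r$ minors of $AA^t$, which are the Gram determinants of the sets of $r$ rows. Therefore
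$$\prod_{i\le r}\sigma_i\ge2^{\gamma-r}\ge1.$$
The first inequality follows because $u\mapsto\ln(1+\lambda e^u)$ is convex and increasing. The second follows from $1+\sigma_i^2\ge2\sigma_i$. □

**Lemma 2** *Let $A$ be an $N\times N$ matrix with entries in $\{0,1\}$, let $\operatorname{rank}L\le m$ with $m\ge1$, and let $\lambda>0$. Then*
$$\ln\det(I+\lambda AA^t)\le m\ln(1+\lambda N^2/m)+\lambda\|A-L\|_{\rm HS}^2.$$

**Proof.** The left side is $\sum_i\ln(1+\lambda\sigma_i^2)$. Bound the first $m$ terms using concavity and $\sum_i\sigma_i^2\le N^2$. Bound the rest using $\ln(1+u)\le u$ and (1). □

The next inequality is an integer counterpart of Milo's determinant bound [15, inequality (3)]. Integrality takes the place of the triangular pattern.

**Lemma 3** *Let $0<\mu\le1$ and $m,N\ge1$. Let $A$ and $L$ be random $N\times N$ matrices, where $A$ has entries in $\{0,1\}$ and $\operatorname{rank}L\le m$. Suppose*
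$$\mathbb E\|A-L\|_{\rm HS}^2\le\mu N^2\qquad\text{and}\qquad\mathbb E\operatorname{rank}A\ge N-2\mu N^2.$$
*Then*
$$N\Big(\ln\frac1{\mu N}-3\Big)\le m\ln\frac1\mu.\tag{2}$$
*If, in addition, $(m,\mu)$ is admissible and $N\le18m\ln(1/\mu)$, then $N\le B(m,\mu)$.*

**Proof.** Put $\ell=\ln(1/\mu)$ and $\lambda=1/(\mu N)$. If $\lambda\le1$, then (2) is trivial. Otherwise Lemmas 1 and 2 give, on taking expectations,
$$(N-2N/\lambda)\ln\lambda\le m\ln\Big(1+\frac N{\mu m}\Big)+N\le m\ell+m\ln\Big(1+\frac Nm\Big)+N\le m\ell+2N.$$
Since $2(\ln\lambda)/\lambda<1$, this proves (2).

If $N\le18m\ell$, then $\ln\lambda-3\ge\ell-\ln(400m\ell)$, because $18e^3<400$. The last assertion follows. □

## 3. The Class $C_\epsilon^{G,Q,\infty}$

In the sup norm, Lemma 3 can be applied directly to the whole class.

**Theorem 1** *If $(m,\epsilon^2)$ is admissible, then $C_\epsilon^{G,Q,\infty}$ has a hull of size at most $B(m,\epsilon^2)$.*

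**Proof.** Put $\mu=\epsilon^2$ and $B=B(m,\mu)$. Let $R$ be the union of the spectra of the members of the class. Then $R$ is a hull. By Proposition 1(1), the class spans a space of dimension $|R|$.

Suppose $|R|>B$, and let $N=\lfloor B\rfloor+1\le2m\ln(1/\mu)$. There are members $f_1,\dots,f_N$ of the class and points $y_1,\dots,y_N$ such that $A=(f_i(y_j))$ is nonsingular. Choose $g_i\in D_0^{G,Q}$ with $\|f_i-g_i\|_\infty\le\epsilon$, and put $L=(g_i(y_j))$. Then $\operatorname{rank}L\le m$ and $\|A-L\|_{\rm HS}^2\le\mu N^2$. Lemma 3 gives $N\le B$, a contradiction. □

The first example shows that some enlargement of $Q$ must be allowed.

**Example 1.** Let $p$ be an odd prime and $\zeta=e^{2\pi i/p}$. The $2^{p-1}$ subset sums of $\zeta,\dots,\zeta^{p-1}$ are distinct and lie in a disc of radius $p$. So two of them are within $O(p2^{-p/2})$ of each other. Their difference is a sum of distinct $2p$-th roots of unity. Hence some Boolean $f$ over $\mathbb Z_{2p}$ has $0<|\hat f(1)|=O(2^{-p/2})$.

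Let $Q=\operatorname{spt}\hat f\setminus\{1\}$. The Galois conjugates of $\hat f(1)$ are nonzero, so $p-2\le m<2p$. Thus $f\in C_\epsilon^{G,Q,\infty}$ with $\epsilon=O(2^{-m/4})$, yet every hull has more than $m$ elements.

The second example uses two classical constructions of small bias sets to show that the exponent $1/2$ is correct.

**Example 2.** Suppose the indicator of $\{0\}$ belongs to $C_\epsilon^{G,Q,\infty}$. Its spectrum is $G$, so $G$ is the only hull. This happens in both of the following cases.

(a) Let $m$ be a power of 2 and $G=\mathbb F_m^k$, with characters $\chi_q(x)=(-1)^{\operatorname{Tr}(q\cdot x)}$. Let $Q=\{(z,z^3,\dots,z^{2k-1}):z\in\mathbb F_m\}$ and $g=\frac1m\sum_{q\in Q}\chi_q$. The Weil–Carlitz–Uchiyama bound [5] states that $|\sum_z(-1)^{\operatorname{Tr}P(z)}|\le(\deg P-1)\sqrt m$ for polynomials $P$ of odd degree. Thus $g(0)=1$ and $|g(x)|\le(2k-2)/\sqrt m$ for $x\ne0$. At this error the hull has size $m^k$. In particular, it has size $m^2$ at $\epsilon=2/\sqrt m$.

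(b) Let $G$ be any Abelian group with $m\le|G|\le\frac14e^{\epsilon^2m/4}$. As in [3], let $g$ be the average of $m$ independent random characters. For $x\ne0$, Hoeffding's inequality applied to the real and imaginary parts gives $\Pr[|g(x)|>\epsilon]\le4e^{-\epsilon^2m/4}$. So some choice of characters works for all $x\ne0$, and we take a set $Q$ of size $m$ containing them. For $\epsilon=m^{-a}$ with $a<1/2$, the hull can therefore have size $\exp(\Omega(m^{1-2a}))$.

## 4. The Class $C_\epsilon^{G,Q,2}$

The proof of Theorem 1 does not apply here, since a nonsingular submatrix may meet precisely the inputs on which the approximation is poor. Indeed, the class contains all point functions as soon as $\epsilon\ge1/|G|$. We must first correct each function.

The correction is a majority vote, in the manner of Blum, Luby and Rubinfeld [4]. The votes come from random submatrices, which Krauthgamer and Sasson [14] used to test rank. Integer combinations keep the result integer valued, and a matching argument controls its spectrum.

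**Theorem 2** *Let $f:G\to\mathbb Z$ and $n\ge1$. Suppose $\mathbb E\,\gamma(f[X,Y])\le n/100$ for independent uniform $X,Y\in G^{2n}$. Then there is $F:G\to\mathbb Z$ with*
$$|\operatorname{spt}\hat F|\le\frac n{50}\qquad\text{and}\qquad d(f,F)\le\frac1{5n}.$$

**Proof.** Put $\eta=1/100$. Say that $x$ is *spanned by $X$ on $Y$* if the row $f[x,Y]$ is an integer combination of the rows of $f[X,Y]$. Since $f[Y,X]$ is the transpose of $f[X,Y]$, the phrase "$y$ is spanned by $Y$ on $X$" describes the same property for columns.

**Claim 1:** Fix $x\in G$ and $k\le2n$. For independent uniform $X\in G^n$ and $Y\in G^k$, the probability that $x$ is not spanned by $X$ on $Y$ is at most $\eta$.

*Proof.* It suffices to take $k=2n$. Replacing $(x,X,Y)$ by $(x+t,X+t,Y-t)$ changes no matrix entry. So the probability does not depend on $x$, and we may take $x$ uniform. Let $p_i$ be this probability when $X$ has length $i$. The $p_i$ are nonincreasing, and $\sum_{i=0}^{2n-1}p_i$ is the expectation in the hypothesis. Hence $np_n\le\eta n$. □

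Let $\omega=(X,Y)$ be uniform in $G^n\times G^n$. For each $x$, choose an integer row vector $a_\omega(x)$ with $f[x,Y]=a_\omega(x)f[X,Y]$. For each $y$, choose an integer column vector $b_\omega(y)$ with $f[X,y]=f[X,Y]b_\omega(y)$. Where no such vector exists, use the zero vector. Define the vote
$$P_\omega(x,y)=a_\omega(x)\,f[X,Y]\,b_\omega(y)\in\mathbb Z.$$
It does not depend on the choices made. As a $G\times G$ matrix, $P_\omega$ has rank at most that of $f[X,Y]$. Therefore
$$\mathbb E\operatorname{rank}P_\omega\le\eta n.\tag{3}$$

Let $\omega'=(X',Y')$ be an independent copy of $\omega$. Call $x$ a *good row* if it is spanned by $X$ on $YY'$, and also by $X'$ on $YY'$. Call $y$ a *good column* if it is spanned by $Y$ on $XX'$, and also by $Y'$ on $XX'$. By Claim 1, each fixed row or column is bad with probability at most $2\eta$.

**Claim 2:** If $x$ and $y$ are good, then $P_\omega(x,y)=P_{\omega'}(x,y)$.

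*Proof.* Choose integer vectors $a$ and $b'$ with $f[x,YY']=a\,f[X,YY']$ and $f[XX',y]=f[XX',Y']\,b'$. These are valid choices of $a_\omega(x)$ and $b_{\omega'}(y)$. Since $y$ is spanned by $Y$ on $X$, and $x$ by $X'$ on $Y'$,
$$P_\omega(x,y)=a\,f[X,y]=a\,f[X,Y']\,b'=f[x,Y']\,b'=P_{\omega'}(x,y).\qquad\square$$

Thus for *every* pair $(x,y)$, two independent votes agree with probability at least $1-4\eta$. Consequently a single integer receives the vote with probability at least $1-4\eta>1/2$. The substitution in Claim 1 shows that the distribution of $P_\omega(x,y)$ depends only on $x+y$. We call the winning integer $F(x+y)$.

For a matrix $A$, let $\nu(A)$ be the largest number of nonzero entries with no two in the same row or column. By König's theorem, $\nu(A)$ is also the least number of rows and columns that cover all nonzero entries. Hence $\nu$ is subadditive and $\operatorname{rank}A\le\nu(A)$. Write $P_\omega[U,V]=(P_\omega(u_i,v_j))_{i,j}$.

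**Claim 3:** For every $k$ and all $U,V\in G^k$, $\ \mathbb E_\omega\,\nu(F[U,V]-P_\omega[U,V])\le8\eta k$.

*Proof.* Fix $\omega$, and fix a largest set of nonzero entries of $F[U,V]-P_\omega[U,V]$ in distinct rows and columns. At each of these entries, $P_{\omega'}$ agrees with $F$, and so differs from $P_\omega$, with probability at least $1/2$. Thus
$$\nu(F[U,V]-P_\omega[U,V])\le2\,\mathbb E_{\omega'}\,\nu(P_{\omega'}[U,V]-P_\omega[U,V]).$$
By Claim 2, the bad rows and columns cover the nonzero entries of the matrix on the right. Averaged over both $\omega$ and $\omega'$, their number is at most $4\eta k$. □

We can now bound $s=|\operatorname{spt}\hat F|$. By Proposition 1(2), there are $U,V\in G^s$ with $F[U,V]$ nonsingular. By (3) and Claim 3,
$$s\le\mathbb E\operatorname{rank}P_\omega+\mathbb E\,\nu(F[U,V]-P_\omega[U,V])\le\eta n+8\eta s.$$
Hence $s\le n/50$.

It remains to bound $\delta=d(f,F)$, which we may assume is positive. Take $U,V\in G^n$ uniform and independent of each other and of $\omega$. Suppose $u_i$ is spanned by $X$ on $YV$, with coefficient vector $a$, and $v_j$ is spanned by $Y$ on $X$. Then
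$$P_\omega(u_i,v_j)=a\,f[X,v_j]=f(u_i+v_j).$$
By Claim 1, the expected number of rows and columns that fail these conditions is at most $2\eta n$. Put $A=(f-F)[U,V]$. Claim 3 and subadditivity now give
$$\mathbb E\,\nu(A)\le2\eta n+8\eta n=n/10.\tag{4}$$

Let $\delta'=\min\{\delta,1/(4n)\}$, and mark each nonzero entry of $A$ independently with probability $\delta'/\delta$. Each entry is then marked with probability $\delta'$. These events are independent for any two entries in a common row or column. So the expected number of marked entries that share no row or column with another marked entry is at least
$$n^2(\delta'-2n\delta'^2)\ge n^2\delta'/2.$$
By (4), $\delta'\le1/(5n)$. This is less than $1/(4n)$, so $\delta=\delta'\le1/(5n)$. □

We next show that the corrections of all the members of the class share one small spectrum.

**Theorem 3** *Let $(m,\epsilon)$ be admissible. There is a set $R$ with $|R|\le B(m,\epsilon)$ such that, for every $f\in C_\epsilon^{G,Q,2}$, some integer valued $F\in D_0^{G,R}$ satisfies*
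$$d(f,F)\le\|f-F\|_2^2\le2\epsilon.$$

**Proof.** Put $\ell=\ln(1/\epsilon)$, $B=B(m,\epsilon)$ and $n=\lceil800m\ell\rceil$. Then $n\le801m\ell$ and $\epsilon n\le801\cdot10^{-6}$. In particular, $1+4n^2/m\le\epsilon^{-2}$.

We first treat a single $f$ in the class, with approximation $g\in D_0^{G,Q}$. For independent uniform $X,Y\in G^{2n}$, the matrix $g[X,Y]$ has rank at most $m$, and $\mathbb E\|(f-g)[X,Y]\|_{\rm HS}^2\le4n^2\epsilon$. Lemmas 1 and 2, with $\lambda=1$, give
$$\mathbb E\,\gamma(f[X,Y])\le\frac{2m\ell+4\epsilon n^2}{\ln2}\le\frac{0.0025+0.0033}{\ln2}\,n<\frac n{100}.$$
Theorem 2 supplies an integer valued $F$ with $|\operatorname{spt}\hat F|\le n/50\le17m\ell$ and $d(f,F)\le1/(5n)$. Call it the *correction* of $f$.

Let $h=f-F$ and $K=Q\cup\operatorname{spt}\hat F$, so that $|K|\le n$. Outside $K$ we have $\hat h=\hat f$. By Proposition 1(4),
$$\|h\|_2^2\le\sum_{q\notin Q}|\hat f(q)|^2+|K|\,d(h,0)\,\|h\|_2^2\le\epsilon+\tfrac15\|h\|_2^2.$$
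Hence $\|h\|_2^2\le2\epsilon$.

**Claim:** Let $R'$ be the union of the spectra of any collection of corrections. If $|R'|\le18m\ell$, then $|R'|\le B$.

*Proof.* Let $N=|R'|$, which we may assume is positive. By Proposition 1(1), $D_0^{G,R'}$ has a basis $F_1,\dots,F_N$ consisting of translates of corrections. The corresponding translates $f_i$ of the original functions belong to $C_\epsilon^{G,Q,2}$ and satisfy $d(f_i,F_i)\le2\epsilon$. Choose $g_i\in D_0^{G,Q}$ with $\|f_i-g_i\|_2^2\le\epsilon$.

By Proposition 1(3), there are $y_1,\dots,y_N$ such that $(F_i(y_j+t))_{i,j}$ is nonsingular for every $t$. For uniform $t$, put
$$A=(f_i(y_j+t))_{i,j},\qquad L=(g_i(y_j+t))_{i,j}.$$
On average, $A$ differs from that nonsingular matrix in at most $2\epsilon N^2$ entries. Each changed entry lowers the rank by at most one, so $\mathbb E\operatorname{rank}A\ge N-2\epsilon N^2$. Also $\operatorname{rank}L\le m$ and $\mathbb E\|A-L\|_{\rm HS}^2\le\epsilon N^2$. Lemma 3 gives $N\le B$. □

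Now build $R$ from the empty set by adjoining the spectra of the corrections one at a time. If the union has at most $B\le m\ell$ elements before a step, it has at most $18m\ell$ afterwards. By the Claim, it then has at most $B$. Hence the final union has at most $B$ elements. □

To decide when the corrections are Boolean, we apply the uncertainty principle to $F^2-F$, an idea of Gur and Tamuz [11].

**Corollary 1** *If $0<\epsilon\le c/m^2$, there is a set $R$ with $|R|\le3m$ such that every $f\in C_\epsilon^{G,Q,2}$ differs from a member of $C_0^{G,R}$ on at most a $2\epsilon$ fraction of $G$.*

**Proof.** Take $R$ and $F$ from Theorem 3. Then $|R|\le3m$ by (iii) of Section 2.2. The function $h=F^2-F$ has spectrum in $(R+R)\cup R$, a set of size at most $12m^2$. It vanishes wherever $F=f$, so $|\operatorname{spt}\hat h|\,d(h,0)\le24c<1$. By Proposition 1(4), $h=0$. □

If a much larger hull is acceptable, the logarithm can be removed from the hypothesis of Theorem 3. The proof uses almost periodicity along a Bohr set, a standard device in the study of idempotents (see [10]).

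**Theorem 4** *If $\epsilon\le1/(32m)$, then $C_\epsilon^{G,Q,2}$ has a hull that is a subgroup of size at most $(14\sqrt m)^m$.*

**Proof.** Let $H$ be the subgroup generated by
$$T=\{t:|\chi_q(t)-1|^2\le1/(4m)\text{ for all }q\in Q\}.$$
Divide the unit circle into $\lceil4\pi\sqrt m\rceil\le14\sqrt m$ equal arcs. If $\chi_q(x)$ and $\chi_q(x')$ lie in the same arc for each $q\in Q$, then $x-x'\in T$. So $|H^\perp|=|G|/|H|\le(14\sqrt m)^m$.

Let $f$ be in the class, and put $h_t(x)=f(x+t)-f(x)$ and $\psi(t)=d(h_t,0)=\|h_t\|_2^2$. Since $\hat h_t(q)=(\chi_q(t)-1)\hat f(q)$, the frequencies outside $Q$ contribute at most $4\epsilon$ to $\psi(t)$. By Proposition 1(4), those in $Q$ contribute at most $m\psi(t)^2$. Therefore
$$\psi(t)\le1/(2m)\quad\text{implies}\quad\psi(t)\le8\epsilon.$$

The function $\psi$ is subadditive, and $16\epsilon\le1/(2m)$. Hence $\{t:\psi(t)\le8\epsilon\}$ is a subgroup. It contains $T$, because $\psi(t)\le1/(4m)+4\epsilon\le1/(2m)$ for $t\in T$. So it contains $H$.

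Let $F\in C_0^{G,H^\perp}$ take the majority value of $f$ on each coset of $H$. If $\alpha$ is the mean of $f$ on a random coset, then
$$\|f-F\|_2^2=\mathbb E\min\{\alpha,1-\alpha\}\le\mathbb E\,2\alpha(1-\alpha)=\mathbb E_{t\in H}\psi(t)\le8\epsilon.\qquad\square$$

The next three examples show that the thresholds $1/m$ and $1/m^2$ are correct, and that $Q$ may have to grow by a constant factor.

**Example 3.** Let $m=2k+1\ge25$, let $p>m$ be prime, and let $Q=\{-k,\dots,k\}\subseteq\mathbb Z_p$. Let $f$ be the indicator of $\{1,\dots,(p-1)/2\}$. Summing a geometric series gives $|\hat f(q)|\le1/(2|q|)$ for $0<|q|<p/2$. Hence
$$\sum_{q\notin Q}|\hat f(q)|^2\le\frac12\sum_{q>k}\frac1{q^2-1/4}=\frac1m,$$
and $f\in C_{1/m}^{G,Q,2}$. An integer valued $F$ with $\|f-F\|_2^2\le8/m<1/3$ is not constant. By Proposition 1(5), every hull has at least $p-1$ elements, and $p$ is arbitrarily large.

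**Example 4.** On $\mathbb Z_k\oplus\mathbb Z_k$ let $g=\mathbf 1_{x=0}+\mathbf 1_{y=0}$ and $Q=\operatorname{spt}\hat g$, so that $m=2k-1$. The Boolean function $f=\min\{g,1\}$ differs from $g$ at one point. So it belongs to $C_\epsilon^{G,Q,2}$ with $\epsilon=1/k^2\le4/m^2$.

If $F$ is Boolean and $d(f,F)=O(\epsilon)$, then $F-g$ is nonzero and is supported on $O(1)$ points. By Proposition 1(4), $|\operatorname{spt}\hat F|=\Omega(m^2)$. Thus Corollary 1 is optimal up to the value of $c$, and "integer valued" cannot be replaced by "Boolean" in Theorem 3.

**Example 5.** By the prime number theorem for progressions, there are infinitely many pairs of primes $p<p'$, both $1$ modulo $4$, with $p'-p=O(\log p)$. Let $\rho$ and $\rho'$ be their Legendre symbols. On $\mathbb Z_2\oplus\mathbb Z_p\oplus\mathbb Z_{p'}$ define the Boolean function
$$f(z,x,y)=\mathbf 1_{y=0}\,\frac{1+(-1)^z\rho(x)}2+\mathbf 1_{x=0}\,\frac{1+(-1)^z\rho'(y)}2.$$
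We have $\hat f(0,u,v)=0$ unless $u=0$ or $v=0$. The evaluation of quadratic Gauss sums gives
$$\hat f(1,u,v)=\frac{\rho(u)\sqrt p+\rho'(v)\sqrt{p'}}{2pp'}.$$

Obtain $Q$ from $\operatorname{spt}\hat f$ by deleting the frequencies $(1,u,v)$ with $\rho(u)\rho'(v)=-1$. Then $m\sim p^2/2$ and $|\operatorname{spt}\hat f|\sim2m$. The deleted coefficients have total squared modulus $O(p^{-3}\log^2p)$.

So for fixed $1<b<3/2$ and large $p$, we have $f\in C_\epsilon^{G,Q,2}$ with $\epsilon=m^{-b}$. Since $8\epsilon<1/|G|$, the only permitted correction is $f$ itself. Every hull therefore has at least $(2-o(1))m$ elements.

## 5. Related Topics

### 5.1. Uniform Training Sets

A *uniform training set* is a set of membership queries that serves a whole class. We call it *exact* if distinct members of the class differ on it. As in [16], data depending only on $G$, $Q$ and $\epsilon$ may be prepared before learning begins.

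**Corollary 2** *(i) If $(m,\epsilon^2)$ is admissible, then $C_\epsilon^{G,Q,\infty}$ can be learnt with zero error from a uniform training set of size $N\le B(m,\epsilon^2)$, using $O(N^2)$ arithmetic operations.*

*(ii) If $(m,\epsilon)$ is admissible, there is a set $S$ of size $N\le B(m,\epsilon)$ with the following property. For each $f\in C_\epsilon^{G,Q,2}$, all but a $2\epsilon N$ fraction of the shifts $S+t$ yield a hypothesis with error at most $2\epsilon$, using $O(N^2)$ operations.*

**Proof.** Let $R$ be the hull from Theorem 1 or Theorem 3, and take $S$ from Proposition 1(3). Interpolation in $D_0^{G,R}$ amounts to multiplication by a fixed $N\times N$ matrix. This proves (i).

In (ii), $f$ agrees with $F$ on $S+t$ for all but a $2\epsilon N$ fraction of $t$. For such $t$, interpolation recovers $F$. The indicator of $\{F\ge1\}$ agrees with $f$ wherever $F$ does. □

Lemma 2 of [16] rules out small uniform training sets for the 2-norm class. Part (ii) shows that one random group element suffices to overcome this obstacle in the admissible range.

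If only queries are counted, the sup norm threshold can be found up to a constant. The proof extracts an identity pattern, in the spirit of the star number of Hanneke and Yang [12].

**Theorem 5** *If $\epsilon<1/(4\sqrt m)$, then $C_\epsilon^{G,Q,\infty}$ has an exact uniform training set with fewer than $2m$ elements. At $\epsilon=2/\sqrt m$ there are classes for which every deterministic exact learner needs $m^2$ membership queries, even adaptively.*

**Proof.** Let $S$ be an exact training set that is minimal under inclusion. For each $x\in S$, there are two members of the class whose difference, restricted to $S$, is the indicator of $x$. Replacing them by their approximations gives an $S\times S$ matrix of rank at most $m$ that is entrywise within $2\epsilon$ of the identity. If $|S|\ge2m$, apply (1) to a principal submatrix of order $2m$. This gives $m\le(2\epsilon)^2(2m)^2$, contrary to the hypothesis.

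For the second statement, take Example 2(a) with $k=2$. That class contains the zero function and all $m^2$ point functions. A learner whose target is zero must therefore query every point. □

### 5.2. Fourier Concentration Modulo a Prime

Akavia, Goldwasser and Safra [1] base proofs of bit security on predicates whose Fourier weight is concentrated on few characters. Their basic predicate is the interval of Example 3, for which $O(1/\epsilon)$ characters capture all but $\epsilon$ of the weight. No balanced predicate modulo a prime does much better.

**Corollary 3** *Let $p$ be prime and $1/p\le\epsilon\le1/e$. Suppose $f\in C_\epsilon^{\mathbb Z_p,Q,2}$ takes each of the values $0$ and $1$ on more than a $2\epsilon$ fraction of $\mathbb Z_p$. Then*
$$|Q|>\frac{10^{-6}}{\epsilon\ln(1/\epsilon)}.$$

**Proof.** Otherwise $(m,\epsilon)$ is admissible, and $B(m,\epsilon)\le10^{-6}/\epsilon<p-1$. By Proposition 1(5), the function $F$ of Theorem 3 is constant. This contradicts $d(f,F)\le2\epsilon$. □

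### 5.3. Approximate Rank

Lemma 3 makes no use of the group. Applying (2) with $\mu=\epsilon^2$ to a nonsingular $N\times N$ submatrix gives the following bound for every Boolean matrix.

**Corollary 4** *Let $A$ be a matrix of rank $r$ with entries in $\{0,1\}$. If $L$ is entrywise within $\epsilon$ of $A$, where $0<\epsilon<1$, then for every integer $1\le N\le r$,*
$$\operatorname{rank}L\ge N\Big(1-\frac{3+\ln N}{2\ln(1/\epsilon)}\Big).$$

In particular, at error $r^{-a}$ with $a>1/2$ fixed, the approximate rank is at least $(1-\frac1{2a}-o(1))r$.

## 6. Open Problems and Conjectures

(1) Close the logarithmic gap. We conjecture that hulls of size polynomial in $m$ exist whenever the squared error is at most $c/m$, in either norm. For real triangular matrices a logarithmic loss does occur [15], so a linear bound may be too much to expect.

(2) Find the best constant in Theorem 3 at $\epsilon=m^{-b}$. For $1<b<3/2$ it lies between $2$ and $b/(b-1)$. Is it unbounded as $b\to1$?

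(3) Determine the size of the smallest hull above the sup norm threshold. Is it always at most $\exp(O(\epsilon^2m\log(1/\epsilon)))$ for $1/\sqrt m\le\epsilon\le1/4$? By [2], this holds for classes that contain the point functions.

(4) Our proofs do not give an efficient construction of the hull. Given a listing of $Q$, can a hull of near-linear size be found in time polynomial in $m$ and $\log|G|$?
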